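# The price of presmoothing in Functional Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional principal components are usually computed from curves that have first been denoised one at a time. We determine the cost of this step, optimizing over all smoothers, linear or not. We observe $n$ curves of Hölder smoothness $\alpha>0$ at $p$ regular points with Gaussian noise, and estimate a component of fixed rank under a spectral gap condition. The smoother may use $B$ bits computed from the whole sample. It must reconstruct the curves with risk at most $r$, for a loss equal to the squared error, or to the fourth power for errors above one. When $r$ exceeds a multiple of the optimal denoising rate, the best squared error for the eigenfunction is of order
$$n^{-1}+p^{-2\alpha}+(pr+B)^{-2\alpha}.$$
For the eigenvalue and $B=0$, it is of order $n^{-1}+p^{-2\alpha}+(pr)^{-4\alpha}$. Hence, after any rate-optimal curve-by-curve denoising, the worst-case eigenfunction error is at least of the order of the error on a single curve, however large $n$ is. For the first eigenfunction of periodic Sobolev curves and $B=0$, we obtain the trade-off with its exact asymptotic constant.

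## 1 Introduction

Functional Principal Component Analysis (fPCA) summarizes a sample of random curves by the leading eigenelements of their covariance operator. In many applications the curves $Z_1,\dots,Z_n$ are only seen through
$$Y_i(t_h)=Z_i(t_h)+\varepsilon_{i,h},\qquad t_h=\frac h{p-1},\quad h=0,\dots,p-1.\tag{1}$$
The textbook procedure has two steps (Ramsay and Silverman, 2005). Each vector $Y_i$ is turned into a smooth curve, and the empirical covariance of these curves is diagonalized. One denoised data set then serves both as an estimate of the curves and as the input of fPCA.

Belhakem, Picard, Rivoirard and Roche (2021) asked what the first step does to the second. For smoothness $\alpha\le1$, they showed that histograms with one bin per observation give the minimax eigenfunction rate $n^{-1}+p^{-2\alpha}$. Denoising is therefore unnecessary, as Cai and Yuan (2011) had found for the mean. Bourarach et al. (2026) extended this rate to every $\alpha$ and clarified the role of the spectral gap. Holzmann and Wilk (2026) derived optimal rates for eigenelements from those of the covariance kernel. For random designs, Zhou, Wei and Yao (2025) and Yan and Yao (2026) studied components of growing rank by pooling the raw measurements.

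These minimax results do not say whether a good denoiser can also be good for fPCA. What is known about presmoothing concerns particular linear methods. For twice differentiable curves, Hall, Müller and Wang (2006) recover parametric rates when $p$ grows faster than $n^{1/4}$, by undersmoothing. With bandwidths suited to curve estimation, the usual sufficient condition is $p\gg n^{5/4}$ (Zhang and Chen, 2007; Kong et al., 2016). This leaves room for a better method, perhaps nonlinear or tuned on the whole sample, that would be optimal for both tasks.

We prove that no such method exists unless much information is shared between curves. Let $r$ bound the reconstruction risk defined in Section 2.2, and let $B$ be the number of bits that the smoother of one curve receives from the whole sample. Over a Hölder class with a spectral gap, and for $r$ above a multiple of $p^{-2\alpha/(2\alpha+1)}$, the optimal eigenfunction rate is
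$$n^{-1}+p^{-2\alpha}+(pr+B)^{-2\alpha}.$$
For the eigenvalue and $B=0$, the last term becomes $(pr)^{-4\alpha}$. When $B=0$, the grid sizes necessary and sufficient for the rate $n^{-1}$ are thus as follows.

| | No denoising required | Rate-optimal denoising required |
|---|---|---|
| Eigenfunction | $p\gtrsim n^{1/(2\alpha)}$ | $p\gtrsim n^{1+1/(2\alpha)}$ |
| Eigenvalue | $p\gtrsim n^{1/(2\alpha)}$ | $p\gtrsim n^{1/(2\alpha)}+n^{1/2+1/(4\alpha)}$ |

For eigenfunctions, optimal denoising multiplies the required grid size by $n$. In particular, for $\alpha=2$, no choice of rate-optimal curve-by-curve smoother improves the exponent $5/4$.

The terms $n^{-1}+p^{-2\alpha}$ are known for neighbouring classes from the papers above. Our contribution is the third term and, in the Sobolev setting of Section 3.4, its exact constant.

The closest general results are the bias–variance inequalities of Low (1995) and Derumigny and Schmidt-Hieber (2023), which apply to all estimators of one function, and the study of plug-in properties by Bickel and Ritov (2003). They do not settle our question. Eigenelements depend on the second moments of the smoothed curves, and these could compensate for a bias in the first moments. Shared tuning also makes the smoothed curves dependent. Terms of the form $B^{-2\alpha}$ are familiar from quantized estimation (Zhu and Lafferty, 2018).

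Our eigenfunction bound rests on a compression argument. An observer who knows suitable reference curves can reproduce the empirical covariance of the $n$ smoothed curves, to precision $\rho$, from the $B$ shared bits and only about $r/\rho^2$ raw curves. These data carry at most about $pr+B$ bits on a perturbation of size $\rho$, whereas about $\rho^{-1/\alpha}$ bits are needed to recover it. The subsampling step is a form of Maurey's empirical method (Pisier, 1981). The eigenvalue bound uses a different argument, in which curves are exchanged between two samples.

Section 2 defines the procedures and Section 3 states the results. Proofs are in the Appendix.

**Notations.** The norm and scalar product of $\mathbb L^2=\mathbb L^2([0,1])$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. We set $(f\otimes g)h=\langle g,h\rangle f$ and $\operatorname{dist}(f,g)=\min(\|f-g\|,\|f+g\|)$. Operator and Hilbert–Schmidt norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$. For a compact self-adjoint operator $A$, the numbers $\mu_1(A)\ge\mu_2(A)\ge\dots$ are its positive eigenvalues, completed by zeros, and $\eta_d(A)$ is a unit eigenfunction for $\mu_d(A)$. With $\mu_0=\infty$, the $d$-th gap is
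$$g_d(A)=\min\{\mu_{d-1}(A)-\mu_d(A),\ \mu_d(A)-\mu_{d+1}(A)\}.$$
Constants, including those implicit in $\lesssim$ and $\asymp$, never depend on $n,p,r,B$ or on the smoother.

## 2 Functional PCA for presmoothed curves

### 2.1 Setting

In Model (1), the $Z_i$ are independent copies of a centered continuous process $Z$ with law $P$. The errors are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the curves, with $\sigma>0$ fixed and known. We write $\Gamma_P=E(Z\otimes Z)$. The rank $d\geq1$ is fixed, and the targets are $\eta_d(\Gamma_P)$ and $\mu_d(\Gamma_P)$.

### 2.2 Two-step estimators

**Definition 1.** Let $B\ge0$ be an integer and let $U$ be a random seed independent of the data. A *$B$-bit pipeline* consists of:

1. a message $W=W(Y_1,\dots,Y_n,U)$ taking at most $2^B$ values;
2. smoothed curves $\widehat Z_i=S_i(Y_i,W,U)\in\mathbb L^2$;
3. a self-adjoint finite-rank correction $\Delta=\Delta(W,U)$ with $\|\Delta\|_{\rm op}\le\gamma/8$, where $\gamma$ is the gap parameter of Section 3.1.

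Its outputs are $\widehat\eta_d=\eta_d(\widehat\Gamma)$ and $\widehat\mu_d=\mu_d(\widehat\Gamma)$, where
$$\widehat\Gamma=\frac1n\sum_{i=1}^n\widehat Z_i\otimes\widehat Z_i-\Delta .$$

All maps are only assumed measurable, and they may depend on every parameter of the problem. Splines, kernels, wavelet thresholding and neural denoisers trained on outside data have $B=0$, even when tuned separately for each curve. Selecting a common bandwidth among $2^B$ candidates by pooled cross-validation uses $B$ bits. Ordinary fPCA has $\Delta=0$. We allow $\Delta$ so that the noise covariance can be subtracted, as in Bourarach et al. (2026).

The first step is assessed by
$$R_2(P)=\frac1n\sum_{i}E\|\widehat Z_i-Z_i\|^2,\qquad R(P)=\frac1n\sum_{i}E\max\big(\|\widehat Z_i-Z_i\|^2,\|\widehat Z_i-Z_i\|^4\big).$$
The two losses differ only for errors larger than one. The second step is assessed by
$$\mathcal E_\eta(P)=E\operatorname{dist}^2\{\widehat\eta_d,\eta_d(\Gamma_P)\},\qquad \mathcal E_\mu(P)=E\{\widehat\mu_d-\mu_d(\Gamma_P)\}^2 .$$

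## 3 Minimax rates under a denoising constraint

### 3.1 Smoothness class

Let $\alpha>0$ and $\nu=\lceil\alpha\rceil-1$. For a function $f$ from $[0,1]$ to a Banach space with norm $|\cdot|$, set
$$\|f\|_\alpha=\max_{j\le\nu}\sup_t|f^{(j)}(t)|+\sup_{s\ne t}\frac{|f^{(\nu)}(t)-f^{(\nu)}(s)|}{|t-s|^{\alpha-\nu}}.$$
For a process, $\|Z\|_\alpha$ refers to the map $t\mapsto Z(t)\in L^4(P)$. Given $L,\gamma>0$, we consider
$$\mathcal P=\{P:\ \|Z\|_\alpha\le L,\ g_d(\Gamma_P)\ge\gamma\}.$$
A law is *interior* if both inequalities are strict. We assume that an interior law exists.

For $\alpha\le1$, the smoothness condition agrees, up to constants, with that of Belhakem et al. (2021) when variances are bounded and fourth moments are comparable to squared second moments. For instance, Brownian motion has $\alpha=1/2$. Some gap condition is needed for uniform consistency (Bourarach et al., 2026, Theorem 1).

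We denote the classical rate for denoising one curve by
$$r_*=p^{-2\alpha/(2\alpha+1)}.$$

### 3.2 Lower bounds

The lower bounds hold under either of two accuracy conditions on a class $\mathcal Q$. Here $c$ is the constant of the theorem concerned.

**Assumption 1.** We have $r\ge r_*$, and one of the following holds:

- (a) $\sup_{\mathcal Q}R\le r$;
- (b) $\sup_{\mathcal Q}R_2\le r$ and $r\le c(pr+B)^{-\alpha}$.

Case (b) involves only the mean integrated squared error. When $B\lesssim pr$, it covers $r$ up to order $p^{-\alpha/(\alpha+1)}$, which is much larger than $r_*$.

The obstruction is present near every interior law. If $Z^0$ has interior law $P^0$, define
$$Z^u=Z^0+\langle Z^0,\eta_d(\Gamma_{P^0})\rangle\,u,\qquad \mathcal Q_a=\{\text{law of }Z^u:\ \|u\|_\alpha\le a\}.$$
For small $a$, we have $\mathcal Q_a\subset\mathcal P$. If $P^0$ is Gaussian, so is every law in $\mathcal Q_a$.

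**Theorem 1.** *Let $P^0$ be interior and let $a>0$ be small enough. There are constants $c,n_0>0$ such that, for $n\ge n_0$, $p\ge2$ and $r\le c$, every $B$-bit pipeline satisfying Assumption 1 on $\mathcal Q_a$ has*
$$\sup_{\mathcal Q_a}\mathcal E_\eta\ge c\,(pr+B)^{-2\alpha}.$$

**Theorem 2.** *There is $c>0$ such that, for all $n\ge1$ and $p\ge2$, every $B$-bit pipeline satisfying Assumption 1 on $\mathcal P$ has*
$$\sup_{\mathcal P}\mathcal E_\eta\ge c\,\{n^{-1}+p^{-2\alpha}+(pr+B)^{-2\alpha}\}.$$
*If $B=0$, it also has*
$$\sup_{\mathcal P}\mathcal E_\mu\ge c\,\{n^{-1}+p^{-2\alpha}+(pr)^{-4\alpha}\}.$$

**Remark 1.** Besides independence between subjects, the proof of Theorem 1 uses one property of Model (1): the Kullback–Leibler divergence between the observations of two curves $z,z'$ is at most $Cp\|z-z'\|_\infty^2$. The theorem therefore holds for any design with $p$ points per curve that is independent of the curves. It also holds for binary responses with a logistic link.

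**Remark 2.** Some restriction on the second step is essential, since an injective smoother can be undone. Stability is enough. Under Assumption 1(a), Theorem 1 extends to any estimator $\Psi(\widehat\Gamma)$, where $\Psi$ is $\Lambda$-Lipschitz from the Hilbert–Schmidt norm to $\mathbb L^2$ and $\Lambda\ge1$. The bound becomes $c(\Lambda^2pr+B)^{-2\alpha}$. In the proof, one multiplies $N$, and the term $pr$ in $D$, by $\Lambda^2$.

### 3.3 Upper bounds

**Theorem 3.** *There are constants $C_0,C,p_0$ such that, for $n\ge1$, $p\ge p_0$, $B\ge0$ and $r\ge C_0r_*$, some $B$-bit pipeline satisfies $\sup_{\mathcal P}R\le r$ and*
$$\sup_{\mathcal P}\mathcal E_\eta\le C\{n^{-1}+p^{-2\alpha}+(pr+B)^{-2\alpha}\},\qquad \sup_{\mathcal P}\mathcal E_\mu\le C\{n^{-1}+p^{-2\alpha}+(pr)^{-4\alpha}\}.$$
*If $\alpha\le1$, one can take $\Delta=0$.*

The pipeline projects each interpolated curve onto piecewise polynomials with about $p\min(r,1)$ pieces. When it uses a message, the message describes one more direction to be kept by the projection. Theorems 2 and 3 match, for eigenfunctions with any $B$ and for eigenvalues with $B=0$.

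**Corollary 1.**

*(i) Fix $C_1\ge1$. For $p$ large enough and every $n$, a pipeline with $\sup_{\mathcal P}R_2\le C_1r_*$ and $B\le C_1p^{1/(2\alpha+1)}$ has $\sup_{\mathcal P}\mathcal E_\eta\gtrsim r_*$. If $B=0$, it also has $\sup_{\mathcal P}\mathcal E_\mu\gtrsim r_*^2$.*

*(ii) Let $p\to\infty$ with $p\lesssim n^{1/(2\alpha)}$ and $B=o(p)$. If $\sup_{\mathcal P}\mathcal E_\eta\lesssim n^{-1}+p^{-2\alpha}$, then $\liminf\sup_{\mathcal P}R>0$.*

Part (i) is Theorem 2 under Assumption 1(b), with $r=C_1r_*$. Part (ii) is Theorem 2 under Assumption 1(a), with $r=\max(r_*,\sup_{\mathcal P}R)$.

Part (ii) explains the form of the estimator of Belhakem et al. (2021). Their histograms retain the noise and do not estimate the curves consistently. When discretization determines the rate, every minimax pipeline with $B=o(p)$ is likewise inconsistent for the risk $R$.

### 3.4 Exact trade-off for Sobolev curves

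Let $d=1$, $B=0$ and $\alpha>1/2$. Let $\psi_0=1$, $\psi_{2j-1}=\sqrt2\cos(2\pi j\,\cdot)$ and $\psi_{2j}=\sqrt2\sin(2\pi j\,\cdot)$. Fix $M\ge\sqrt\gamma$, and let $\mathcal S$ be the set of centered laws with $g_1(\Gamma_P)\ge\gamma$ that are supported on
$$\Theta=\Big\{\sum_{k\ge0}z_k\psi_k:\ |z_0|\le M,\ \sum_{k\ge1}k^{2\alpha}z_k^2\le L\Big\}.$$
Define
$$F(D)=LD^{-2\alpha}+c_\alpha\frac{\sigma^2D}{p},\qquad c_\alpha=\frac{2\alpha^2}{(\alpha+1)(2\alpha+1)},$$
and let $D_*$ minimize $F$. The value $F(D_*)=(2\alpha+1)LD_*^{-2\alpha}$ is the asymptotic minimax risk for one curve (Pinsker, 1980).

**Theorem 4.** *Let $p\to\infty$, let $n=n_p$, and let $D=D_p$ satisfy $D_*\le D=o(p)$.*

*(i) Consider $0$-bit pipelines whose corrections tend uniformly to zero in operator norm. Then*
$$\sup_{\mathcal S}\mathcal E_\eta\le\{1+o(1)\}\frac{LD^{-2\alpha}}\gamma\quad\Longrightarrow\quad\sup_{\mathcal S}R\ge\{1-o(1)\}F(D).$$

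*(ii) If $nD^{-2\alpha}\to\infty$, one such pipeline, with a linear smoother, satisfies the bound on the left and has $\sup_{\mathcal S}R\le\{1+o(1)\}F(D)$.*

Nonlinear smoothers thus gain nothing here, even in the constant. Apply (i) with $D/D_*$ a constant slightly larger than one. It follows that any such pipeline with $\sup_{\mathcal S}R\le\{1+o(1)\}F(D_*)$ has, whatever $n$,
$$\sup_{\mathcal S}\mathcal E_\eta\ge\{1-o(1)\}\frac{F(D_*)}{(2\alpha+1)\gamma}.$$

## 4 Conclusion and perspectives

To resolve $D$ features of an eigenfunction, a two-step procedure must either leave a reconstruction risk of order $D/p$ or share about $D$ bits between curves. Pooled selection of a bandwidth among polynomially many candidates shares far too little. In practice, one should compute the components from unsmoothed data. If a single denoised data set is wanted, its smoother should preserve those components.

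Three questions remain open. We do not know whether $R_2$ can replace $R$ outside the range of Assumption 1(b). We have not determined the eigenvalue rate for $B>0$, where the message can carry a correction to the eigenvalue itself. Finally, our rank $d$ is fixed, and a growing rank would require tracking the spectrum as in Yan and Yao (2026).

## A Preliminary results

### A.1 Perturbation inequalities

Let $A,H$ be compact and self-adjoint, with $g=g_d(A)>0$. We use three standard facts. If $v$ is a unit vector and the spectrum of $A$ other than $\mu_d(A)$ is at distance at least $g'$ from $t$, then
$$\operatorname{dist}\{v,\eta_d(A)\}\le\sqrt2\,\|(A-t)v\|/g'.\tag{2}$$
Moreover,
$$|\mu_j(A+H)-\mu_j(A)|\le\|H\|_{\rm op},\qquad\operatorname{dist}\{\eta_d(A+H),\eta_d(A)\}\le C\|H\|_{\rm op}/g,\tag{3}$$
$$|\mu_d(A+H)-\mu_d(A)-\langle H\eta_d(A),\eta_d(A)\rangle|\le C\|H\|_{\rm op}^2/g.\tag{4}$$
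Inequality (2) follows by expanding $v$ in an eigenbasis, and (3) from Weyl's inequality and (2). For (4), combine (3) with the identity $(\mu'-\mu)\langle\eta,\eta'\rangle=\langle H\eta,\eta'\rangle$ between the two eigenpairs.

### A.2 The local family

In Appendices A to C, we fix an interior law $P^0$, with covariance $\Gamma$ and $d$-th eigenpair $(\mu,\eta)$. Set $\xi=\langle Z^0,\eta\rangle$ and $u^\perp=u-\langle u,\eta\rangle\eta$. The covariance of $Z^u=Z^0+\xi u$ is
$$\Gamma_u=\Gamma+\mu(\eta\otimes u+u\otimes\eta+u\otimes u).$$
Since $E\xi^4<\infty$, for small $a$ the laws in $\mathcal Q_a$ and their finite mixtures belong to $\mathcal P$. Let $(\mu_u,\eta_u)$ be the $d$-th eigenpair of $\Gamma_u$, with $\langle\eta_u,\eta\rangle\ge0$.

**Lemma 1.** *For small $\|u\|$,*
$$(\mathrm{Id}-\Gamma/\mu)\eta_u=u^\perp+O(\|u\|^2),\tag{5}$$
$$\mu_u=\mu\{1+2\langle u,\eta\rangle+\|u\|^2\}+O(\|u\|^4+\|\Gamma^{1/2}u\|^2).\tag{6}$$

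*Proof.* By (3), both $\|\eta_u-\eta\|$ and $|\mu_u-\mu|$ are $O(\|u\|)$. Projecting the eigenvalue equation orthogonally to $\eta$ gives
$$(\mu_u-\Gamma)\eta_u^\perp=\mu\langle\eta+u,\eta_u\rangle u^\perp.$$
Since $(\mu-\Gamma)\eta_u=(\mu-\Gamma)\eta_u^\perp$, this proves (5).

Next, $\Gamma_u=J\Gamma J^*$ with $J=\mathrm{Id}+u\otimes\eta$. Its nonzero eigenvalues are those of
$$\Gamma^{1/2}J^*J\Gamma^{1/2}=\Gamma+\sqrt\mu\,(\eta\otimes\Gamma^{1/2}u+\Gamma^{1/2}u\otimes\eta)+\mu\|u\|^2\eta\otimes\eta .$$
Now (4) gives (6). ∎

Fix a smooth function $\varphi\ge0$, supported in $(0,1)$, with $\|\varphi\|=1$. For an integer $D$ and $\omega\in\{-1,1\}^D$, define
$$u_\omega(t)=\rho\sum_{k=1}^D\omega_k\varphi(Dt-k+1),\qquad\rho=a'D^{-\alpha}.$$
We choose $a'\le1$ so that $\|u_\omega\|_\alpha\le a$ for all $D$ and $\omega$. Then $\|u_\omega\|=\rho$ and $\|u_\omega\|_\infty\le C\rho$. For uniform $\omega$, Bessel's inequality gives
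$$E\langle u_\omega,f\rangle^2\le\rho^2\|f\|^2/D,\qquad f\in\mathbb L^2.\tag{7}$$

### A.3 Decomposition of the empirical covariance

We choose, in this order, a small $\delta>0$, a large $K$, and finally a small $c$ and a large $n_0$. Constants denoted by $C$ do not depend on these choices. Set
$$D=\lceil K(pr+B)\rceil.$$
Since $r\ge r_*$, we have $pr\ge1$ and $\rho^2\le(pr)^{-2\alpha}\le r$.

Draw $\omega$ uniformly, write $u=u_\omega$, and run the pipeline on the observations of $Z_i^u=Z_i^0+\xi_iu$. Expectations now include $\omega$. Let $\mathcal G=\sigma(U,Z_1^0,\dots,Z_n^0)$, and put
$$e_i=\widehat Z_i-Z_i^0,\qquad w_i=1+\|Z_i^0\|^2.$$
Set $T_i^*=0$ under Assumption 1(a), and $T_i^*=e_i\otimes e_i$ under Assumption 1(b). In both cases, define
$$T_i=Z_i^0\otimes e_i+e_i\otimes Z_i^0+e_i\otimes e_i-T_i^*,$$
so that
$$\widehat\Gamma=\frac1n\sum_i(Z_i^0\otimes Z_i^0+T_i+T_i^*)-\Delta .$$

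**Lemma 2.** *Under Assumption 1 on $\mathcal Q_a$, for $r\le c$ and $n\ge n_0$,*
$$\frac1n\sum_iE\frac{\|T_i\|_{\rm HS}^2}{w_i}\le Cr,\qquad\frac1n\sum_iE\|T_i^*\|_{\rm HS}\le\delta\rho,\qquad \Pr\big(\|\widehat\Gamma-\Gamma\|_{\rm op}>\gamma/4\big)\le\frac1{20}.$$

*Proof.* We have $\|e_i\|\le\|\widehat Z_i-Z_i^u\|+|\xi_i|\rho$. The average of $E\|e_i\|^2$ is therefore at most $Cr$, and in case (a) so is the average of $E\|e_i\|^4$. The ratio $\|T_i\|_{\rm HS}^2/w_i$ is at most $8\|e_i\|^2+2\|e_i\|^4$ in case (a), and at most $4\|e_i\|^2$ in case (b). This proves the first bound.

In case (b), the second quantity is at most $Cr\le Cc(pr+B)^{-\alpha}$, which is at most $\delta\rho$ for small $c$.

Finally, $E\|\widehat\Gamma+\Delta-\Gamma\|_{\rm HS}\le C(n^{-1/2}+\sqrt r)$ and $\|\Delta\|_{\rm op}\le\gamma/8$. Markov's inequality gives the third bound. ∎

## B Proof of Theorem 1

**Step 1: compression.** Let $N=r/(\delta\rho)^2$ and $q_i=\min(1,Nw_i/n)$. Given all previous variables, draw independent $\beta_i\sim\mathrm{Bernoulli}(q_i)$. Consider an observer whose information $\mathcal O$ consists of $\mathcal G$, the $\beta_i$, the message $W$, and those $Y_i$ with $\beta_i=1$. This observer can compute
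$$\check\Gamma=\frac1n\sum_iZ_i^0\otimes Z_i^0+\frac1n\sum_i\frac{\beta_i}{q_i}T_i-\Delta .$$
By conditional independence of the $\beta_i$ and Lemma 2,
$$E\Big\|\frac1n\sum_i\Big(\frac{\beta_i}{q_i}-1\Big)T_i\Big\|_{\rm HS}^2=\frac1{n^2}\sum_iE\,\frac{1-q_i}{q_i}\|T_i\|_{\rm HS}^2\le\frac{Cr}N=C\delta^2\rho^2.$$
No independence between the $T_i$ is used here. Adding the terms $T_i^*$, we obtain
$$E\|\check\Gamma-\widehat\Gamma\|_{\rm HS}\le C\delta\rho.\tag{8}$$

**Step 2: the observer has little information.** The pair $(\mathcal G,\beta)$ is independent of $\omega$, and $W$ has entropy at most $B\log2$. Conditionally on $(\mathcal G,\beta)$, compare the law of the retained $Y_i$ with their law at $u=0$. This bounds the mutual information:
$$I(\omega;\mathcal O)\le B\log2+E\sum_i\beta_i\frac{\xi_i^2}{2\sigma^2}\sum_hu(t_h)^2\le B+CNp\rho^2E(w_1\xi_1^2)\le B+\frac{Cpr}{\delta^2}.$$

Two points $u_\omega$ in a ball of radius $\rho/4$ differ in at most $D/16$ signs. By Hoeffding's inequality, such a ball has prior mass at most $e^{-D/3}$. Fano's inequality then gives, for every $\mathcal O$-measurable $\check u$ and for $K$ large,
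$$\Pr(\|\check u-u\|\le\rho/4)\le\frac{3\{I(\omega;\mathcal O)+\log2\}}D\le\frac1{10}.\tag{9}$$

**Step 3: decoding.** Let $\check\eta=\eta_d(\check\Gamma)$, with $\langle\check\eta,\eta\rangle\ge0$, and let $\check u=(\mathrm{Id}-\Gamma/\mu)\check\eta$. By Lemma 2, (8) and (7), for $K$ large the event
$$\mathcal A=\big\{\|\widehat\Gamma-\Gamma\|_{\rm op}\le\gamma/4,\ \ \|\check\Gamma-\widehat\Gamma\|_{\rm HS}\le C\delta\rho,\ \ |\langle u,\eta\rangle|\le\delta\rho\big\}$$
has probability at least $7/10$. On $\mathcal A$ we have $g_d(\widehat\Gamma)\ge\gamma/2$, so (3) gives $\operatorname{dist}(\check\eta,\widehat\eta_d)\le C\delta\rho$.

Suppose in addition that $\operatorname{dist}(\widehat\eta_d,\eta_u)\le\delta\rho$. Since $\eta_u$ is close to $\eta$, our sign conventions yield $\|\check\eta-\eta_u\|\le C\delta\rho$. By (5),
$$\|\check u-u\|\le C\delta\rho+C\rho^2\le\rho/4,$$
for $\delta$ small and $K$ large.

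Comparing with (9) gives $\Pr\{\operatorname{dist}(\widehat\eta_d,\eta_u)\le\delta\rho\}\le4/10$. The prior average of $\mathcal E_\eta$ is thus at least $\delta^2\rho^2/2\asymp(pr+B)^{-2\alpha}$. ∎

## C Proof of Theorem 2

### C.1 The terms $p^{-2\alpha}$ and $n^{-1}$

These bounds hold for all estimators. The first uses the idea of Belhakem et al. (2021) of a perturbation that vanishes on the grid.

In this paragraph only, take $D=D_0(p-1)$, with $D_0$ a large fixed integer. Every $u_\omega$ vanishes on the grid, so $Z^{u_\omega}$ and $Z^0$ produce the same observations. By (7), some $\omega$ has $\|u_\omega^\perp\|\ge\rho/2$, and (5) then gives $\operatorname{dist}(\eta_{u_\omega},\eta)\gtrsim\rho$. For the eigenvalue, let $\omega_k$ be the sign of $\langle\varphi(D\cdot-k+1),\eta\rangle$. As $\eta$ is continuous,
$$\langle u_\omega,\eta\rangle/\rho\longrightarrow\int\varphi\int|\eta|>0\qquad(D\to\infty),$$
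and (6) gives $\mu_{u_\omega}-\mu\gtrsim\rho$. Both risks are therefore $\gtrsim p^{-2\alpha}$.

Next fix a smooth $u$ with $\langle u,\eta\rangle\ne0$ and $u^\perp\ne0$. Consider $Z^0+s\xi u$, where $s$ is an independent sign with mean $t$. Its covariance is $A+tH$, with
$$A=\Gamma+\mu\,u\otimes u,\qquad H=\mu(\eta\otimes u+u\otimes\eta).$$
The eigenfunction $\eta'=\eta_d(A)$ equals $\eta+O(\|u\|^2)$. After multiplying $u$ by a small constant, these laws lie in $\mathcal P$, and $H\eta'$ has nonzero components both along $\eta'$ and orthogonally to it.

For small $t$, the first component and (4) give $|\mu_d(A+tH)-\mu_d(A)|\gtrsim|t|$. The second component gives
$$|t|\lesssim\|\{A+tH-\mu_d(A+tH)\}\eta'\|\lesssim\operatorname{dist}\{\eta_d(A+tH),\eta'\}.$$
By data processing, the divergence between the samples at $t$ and at $0$ is at most $nt^2$. Le Cam's two-point bound, with $t$ a small multiple of $n^{-1/2}$, shows that both risks are $\gtrsim n^{-1}$.

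If $n<n_0$ or $r>c$, then $(pr+B)^{-2\alpha}\lesssim n^{-1}+p^{-2\alpha}$. Otherwise Theorem 1 applies. This proves the eigenfunction part.

### C.2 The term $(pr)^{-4\alpha}$

Return to the setting of Section A.3, with $B=0$. By Section C.1, we may assume that $r\le c$ and $n\ge\max(n_0,\rho^{-4})$. In particular, $D\le p$.

**Step 1: four coupled samples.** Draw $\omega,\omega'$ independently, and write $u=u_\omega$ and $u'=u_{\omega'}$. Generate $Y_i$ from $Z_i^u$ and $Y_i'$ from $Z_i^{u'}$, using the same $Z_i^0$ and independent errors. These are samples 1 and 2.

Draw independent uniform signs $s_i$, and exchange $Y_i$ and $Y_i'$ whenever $s_i=-1$. This gives samples 3 and 4. Given $(\omega,\omega')$, each of them is an i.i.d. sample from the equal mixture of the two laws.

Run the pipeline on all four samples with the same seed. Since $B=0$,
$$\widehat\Gamma_1+\widehat\Gamma_2=\widehat\Gamma_3+\widehat\Gamma_4 .$$
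By Lemma 2, the common midpoint has gap at least $\gamma/2$ with probability at least $9/10$. On that event, apply (4) at the midpoint. The linear terms cancel, and
$$\big|\mu_d(\widehat\Gamma_1)+\mu_d(\widehat\Gamma_2)-\mu_d(\widehat\Gamma_3)-\mu_d(\widehat\Gamma_4)\big|\le C\big(\|\widehat\Gamma_1-\widehat\Gamma_2\|_{\rm HS}^2+\|\widehat\Gamma_3-\widehat\Gamma_4\|_{\rm HS}^2\big).\tag{10}$$

**Step 2: the right side of (10) is small.** Set
$$m_i=E(T_i\mid\mathcal G,\omega),\qquad\bar m_i=E(T_i\mid\mathcal G),\qquad v_i=E(\|T_i\|_{\rm HS}^2\mid\mathcal G).$$
Partition $[0,1]$ into the $D$ cells carrying the bumps, and let $Y_i^{(k)}$ be the observations of curve $i$ in cell $k$. There are at most $2p/D$ of them. Given $\mathcal G$, the pairs $(\omega_k,Y_i^{(k)})$, $1\le k\le D$, are independent.

Let $f_\pm$ be the conditional densities of $Y_i^{(k)}$ when $\omega_k=\pm1$. On centered functions of $Y_i^{(k)}$, conditional expectation given $\omega_k$ has squared norm
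$$\frac12\int\frac{(f_+-f_-)^2}{f_++f_-}\le\int(\sqrt{f_+}-\sqrt{f_-})^2\le KL(f_+,f_-)\le\frac{C\xi_i^2p\rho^2}D.$$
Conditional expectation given $\omega$ is the tensor product of these contractions. It therefore satisfies the same bound on centered functions (Witsenhausen, 1975). Applying this to each coordinate of $T_i$ gives
$$E(\|m_i-\bar m_i\|_{\rm HS}^2\mid\mathcal G)\le C\xi_i^2p\rho^2v_i/D.$$
By the Cauchy–Schwarz inequality and Lemma 2,
$$\frac1n\sum_iE\|m_i-\bar m_i\|_{\rm HS}\le C\rho\sqrt{\frac pD}\,\{E(\xi_1^2w_1)\}^{1/2}\Big(\frac1n\sum_iE\frac{v_i}{w_i}\Big)^{1/2}\le\frac{C\rho}{\sqrt K}.$$

Given $(\mathcal G,\omega,s)$, the variables $T_i-m_i$ are independent and centered. Also $E\max_iw_i\le(nEw_1^2)^{1/2}\le C\sqrt n$. Hence
$$E\Big\|\frac1n\sum_is_i(T_i-m_i)\Big\|_{\rm HS}\le E\Big(\frac{\max_iw_i}n\cdot\frac1n\sum_i\frac{v_i}{w_i}\Big)^{1/2}\le Cn^{-1/4}\sqrt r\le C\rho\sqrt r.$$
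The same bound holds when all $s_i$ are replaced by $1$.

Sample 2 satisfies the same inequalities, with the same $\bar m_i$. These cancel in the differences, so
$$E\|\widehat\Gamma_1-\widehat\Gamma_2\|_{\rm HS}+E\|\widehat\Gamma_3-\widehat\Gamma_4\|_{\rm HS}\le C\rho\,(K^{-1/2}+\sqrt r+\delta).$$
For a suitable choice of constants, the left side of (10) is thus at most $\mu\rho^2/4$ with probability at least $8/10$.

**Step 3: the true second difference is large.** Put $\bar u=(u+u')/2$ and $v=(u-u')/2$. The mixture has covariance $\Gamma_{\bar u}+\mu\,v\otimes v$. By (3) and (4), its $d$-th eigenvalue is
$$\mu_{\rm mix}=\mu_{\bar u}+O(\langle v,\eta\rangle^2+\rho^4).$$
Since $\mu\langle v,\eta\rangle^2\le\|\Gamma^{1/2}v\|^2$, expansion (6) gives
$$\mu_u+\mu_{u'}-2\mu_{\rm mix}=\mu(\rho^2-\langle u,u'\rangle)+O(\rho^4+\|\Gamma^{1/2}u\|^2+\|\Gamma^{1/2}u'\|^2).$$
By (7), $E|\langle u,u'\rangle|\le\rho^2/\sqrt D$ and $E\|\Gamma^{1/2}u\|^2\le\rho^2\operatorname{tr}(\Gamma)/D$. For $K$ large, this second difference exceeds $\mu\rho^2/2$ with probability at least $9/10$.

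With probability at least $7/10$, one of the four eigenvalue errors is therefore at least $\mu\rho^2/16$. It follows that $\sup_{\mathcal P}\mathcal E_\mu\gtrsim\rho^4\asymp(pr)^{-4\alpha}$. ∎

## D Proof of Theorem 3

Let $P\in\mathcal P$ have covariance $\Gamma$ and $d$-th eigenpair $(\mu,\eta)$. The identity $\eta(t)=\mu^{-1}E\{\langle Z,\eta\rangle Z(t)\}$ gives $\|\eta\|_\alpha\le L/\sqrt\gamma$.

### D.1 Projection estimators

For $y\in\mathbb R^p$, define $\mathcal Iy$ on each interval $[t_h,t_{h+1})$ by Lagrange interpolation at the $\nu+1$ consecutive grid points starting at $t_{\min(h,p-1-\nu)}$. Then $\|\mathcal Iy\|^2\le Cp^{-1}\sum_hy_h^2$. Let $\Pi_D$ be the orthogonal projection onto piecewise polynomials of degree at most $\nu$ on $D$ equal cells.

Both operators are local, uniformly bounded in supremum norm, and reproduce polynomials of degree $\nu$. Taylor's formula in $L^4(P)$ therefore gives
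$$E\|\mathcal IZ-Z\|^4\le Cp^{-4\alpha},\qquad E\|\Pi_DZ-Z\|^4\le CD^{-4\alpha}.\tag{11}$$
The known covariance $\Sigma$ of $\mathcal I\varepsilon_i$ satisfies $\|\Sigma\|_{\rm op}\le C/p$. Set
$$\widetilde\Gamma=\frac1n\sum_i\mathcal IY_i\otimes\mathcal IY_i-\Sigma.$$
By (11) and $E\|\mathcal IY_i\|^4\le C$,
$$E\|\widetilde\Gamma-\Gamma\|_{\rm HS}^2\le C(n^{-1}+p^{-2\alpha}).\tag{12}$$

Put $s=\min(r/C_0,1)\ge r_*$ and $D=\lceil ps\rceil$. Let $Q$ be an orthogonal projection, possibly random, whose range contains that of $\Pi_D$. Take
$$\widehat Z_i=Q\,\mathcal IY_i,\qquad\Delta=Q\Sigma Q,$$
so that $\widehat\Gamma=Q\widetilde\Gamma Q$. For $p\ge p_0$, we have $\|\Delta\|_{\rm op}\le\gamma/8$ and $\|Q\Gamma Q-\Gamma\|_{\rm op}\le CD^{-\alpha}\le\gamma/4$.

Since $(Q\Gamma Q-\mu)\eta=(Q\Gamma+\mu)(Q\eta-\eta)$, inequalities (2) and (3) give
$$\operatorname{dist}(\widehat\eta_d,\eta)\le C\big(\|\widetilde\Gamma-\Gamma\|_{\rm op}+\|Q\eta-\eta\|\big).\tag{13}$$
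The operators $Q\Gamma Q$ and $\Gamma^{1/2}Q\Gamma^{1/2}$ have the same nonzero eigenvalues. Therefore
$$|\widehat\mu_d-\mu|\le\|\widetilde\Gamma-\Gamma\|_{\rm op}+\operatorname{tr}\{(\mathrm{Id}-\Pi_D)\Gamma\}\le\|\widetilde\Gamma-\Gamma\|_{\rm op}+CD^{-2\alpha}.$$
With (12), this proves the eigenvalue bound for any such $Q$. Omitting $\Delta$ changes both errors by $O(1/p)$, which is harmless when $\alpha\le1$.

### D.2 Choice of the projection

If $B=0$ or $n^{-1}>s$, take $Q=\Pi_D$. Then $\|Q\eta-\eta\|\le CD^{-\alpha}$. In the second case, $D^{-2\alpha}\le s<n^{-1}$. In both cases, (13) gives the required eigenfunction bound. The Gaussian variable $\Pi_D\mathcal I\varepsilon_i$ has expected squared norm at most $CD/p$, so (11) gives $R\le Cs$.

Suppose now that $B\ge1$ and $n^{-1}\le s$. The ball $\{\|f\|_\alpha\le L/\sqrt\gamma\}$ has an $\mathbb L^2$-net with at most $2^B$ points and radius $CB^{-\alpha}$ (Kolmogorov and Tikhomirov, 1959). Let $W$ be a point of this net nearest to $\eta_d(\widetilde\Gamma)$, and let $Q$ project onto the span of $W$ and the range of $\Pi_D$. Then
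$$\|Q\eta-\eta\|\le C\min\big(D^{-\alpha},\ B^{-\alpha}+\|\widetilde\Gamma-\Gamma\|_{\rm op}\big).$$
Since $D+B\gtrsim\min(p,pr+B)$, the eigenfunction bound follows from (12) and (13).

It remains to bound $R$ in this case. Write $Q=\Pi_D+v\otimes v$ with $\|v\|\le1$. The only additional error is $x_i=\langle\mathcal I\varepsilon_i,v\rangle$. The $n\times p$ Gaussian matrix $(\varepsilon_{i,h})$ has expected squared operator norm at most $C(n+p)$. Although $v$ depends on the data, this gives
$$\frac1n\sum_iEx_i^2\le C(n^{-1}+p^{-1})\le Cs.$$
Put $\chi_i=p^{-1}\sum_h\varepsilon_{i,h}^2$, so that $x_i^2\le C\chi_i$. Separating the cases $\chi_i\le2\sigma^2$ and $\chi_i>2\sigma^2$ gives
$$x_i^4\le Cx_i^2+C(\chi_i-\sigma^2)^2.$$
The last term has expectation $O(1/p)$. Thus $R\le Cs$ again, with $C$ independent of $C_0$. Taking $C_0\ge C$ gives $R\le r$. ∎

## E Proof of Theorem 4

Write $x=LD^{-2\alpha}$ and $\ell_k=\{1-(k/D)^\alpha\}_+$. Since $D_*\le D=o(p)$, we have $D\to\infty$, $F(D)\asymp D/p\to0$ and $p^{-2\alpha}=o(x)$. For large $p$, the $\psi_k$ with $k\le D$ are orthonormal for the uniform measure on $t_0,\dots,t_{p-2}$.

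### E.1 Lower bound

We may assume that $r:=\sup_{\mathcal S}R\le F(D)$. Let $\delta\to0$ so slowly that $\delta^2D\to\infty$ and
$$\delta^{-2\alpha}\big(r+\delta^{-2\alpha}x+\sup\|\Delta\|_{\rm op}^2\big)\to0.$$

**Step 1: the prior.** Sums over $k$ now run over $\delta D\le k<D$. Set
$$V=\sum_k\ell_k^2\sim c_\alpha D,\qquad G=\sum_k\ell_k(1-\ell_k)\sim\frac{c_\alpha D}{2\alpha},\qquad\tau_k^2=\frac{(1-\delta)x}G\,\frac{\ell_k}{1-\ell_k}.$$
Then $\sum_kk^{2\alpha}\tau_k^2=(1-\delta)L$, and each term is $O(1/D)$.

Let $\pi(\theta)$ be proportional to the product of the $\mathcal N(0,\tau_k^2)$ densities, multiplied by $\chi^2(\sum_kk^{2\alpha}\theta_k^2)$. Here $\chi$ is a smooth cutoff with values in $[0,1]$, equal to $1$ below $(1-\delta/2)L$ and to $0$ above $L$, with $|\chi'|\le C/\delta$.

The normalizing constant tends to one by Chebyshev's inequality. The $k$-th partial derivative of the cutoff has Gaussian $L^2$-norm $O\{1/(\delta D\tau_k)\}$. Hence, uniformly in $k$,
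$$E_\pi(\partial_k\log\pi)^2\le\{1+o(1)\}\tau_k^{-2}.$$

Let $u=\sum_k\theta_k\psi_k$. On the support of $\pi$, we have $\|u\|^2\le\delta^{-2\alpha}x$. Let $f(\theta)\in\mathbb L^2$ have smooth coordinates $f_k=\langle f,\psi_k\rangle$. Integration by parts and the Cauchy–Schwarz inequality, as in the van Trees inequality (Gill and Levit, 1995), give
$$\sum_k\ell_k(1-E_\pi\partial_kf_k)=E_\pi\sum_k\ell_k(f_k-\theta_k)\,\partial_k\log\pi\le\{1+o(1)\}\,G\Big(\frac{E_\pi\|f-u\|^2}x\Big)^{1/2}.\tag{14}$$

**Step 2: linearizing the eigenfunction.** Take $Z_i=\zeta_i(\sqrt\gamma\,\psi_0+u)$, with independent uniform signs $\zeta_i$. This law belongs to $\mathcal S$. Write
$$\zeta_i\widehat Z_i=(\sqrt\gamma+a_i)\psi_0+h_i,\qquad h_i\perp\psi_0 .$$
Let $\Pi$ be the projection onto $\psi_0^\perp$, and set
$$H=\widehat\Gamma-\gamma\,\psi_0\otimes\psi_0,\qquad b=\frac{\Pi H\psi_0}{\sqrt\gamma}=\frac1n\sum_i\Big(1+\frac{a_i}{\sqrt\gamma}\Big)h_i-\frac{\Pi\Delta\psi_0}{\sqrt\gamma}.$$
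Give $\widehat\eta_1$ the sign that puts it closest to the true eigenfunction $(\sqrt\gamma\,\psi_0+u)/(\gamma+\|u\|^2)^{1/2}$. The eigenvalue equation gives $\Pi H\widehat\eta_1=\widehat\mu_1\Pi\widehat\eta_1$, and $|\widehat\mu_1-\gamma|\le\|H\|_{\rm op}$. Therefore
$$\|\sqrt\gamma\,b-\gamma\,\Pi\widehat\eta_1\|\le2\|H\|_{\rm op}\|\widehat\eta_1-\psi_0\|.$$
We have $E_\theta\|H\|_{\rm op}^2\lesssim r+\|u\|^2+\sup\|\Delta\|_{\rm op}^2$ and $E_\theta\|\widehat\eta_1-\psi_0\|^2\lesssim\delta^{-2\alpha}x$. The right side thus has expectation $o(\sqrt x)$.

The projection of the true eigenfunction by $\Pi$ is $u/\sqrt\gamma+o(\sqrt x)$. The hypothesis on $\mathcal E_\eta$ now gives, uniformly on the support of $\pi$,
$$\|E_\theta b-u\|\le\{1+o(1)\}\sqrt x.\tag{15}$$

**Step 3: comparison with the mean of the smoother.** Define
$$m(\theta)=\frac1n\sum_iE_\theta h_i,\qquad\lambda_k=E_\pi\partial_km_k,\qquad\lambda_k'=E_\pi\partial_kE_\theta b_k.$$
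These derivatives exist because square-integrable statistics have smooth means in a Gaussian shift model. The score of $(\zeta_i,Y_i)$ for $\theta_k$ is
$$X_{ik}=\sigma^{-2}\zeta_i\sum_{j=0}^{p-1}\varepsilon_{i,j}\psi_k(t_j).$$
The vector $X_i$ is Gaussian, with $EX_{ik}^2\le(p+1)/\sigma^2$ and covariance of operator norm $O(p)$. Its Euclidean norm $|X_i|$ therefore has mean $O(\sqrt{pD})$ and variance $O(p)$.

The averages over $i$ of $E(|a_i|\|h_i\|)$ and $E(a_i^2\|h_i\|^2)$ are $o(\sqrt r)$ and $O(r)$, respectively. Since $\Delta$ does not depend on the data and $pr\lesssim D$,
$$\Big|\sum_k\ell_k(\lambda_k'-\lambda_k)\Big|\le\frac Cn\sum_iE\big(|a_i|\,\|h_i\|\,|X_i|\big)\le o(\sqrt{rpD})+C\sqrt{rp}=o(D).\tag{16}$$

**Step 4: conclusion.** Define $y$ by $\sum_k\ell_k\lambda_k=V+yG$, and note that $\sum_k\ell_k=V+G$. Applying (14) to $f=E_\theta b$, and using (15) and (16), gives $y\ge-o(1)$. Applying (14) to $f=m$ gives
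$$E_\pi\|m-u\|^2\ge\{1-o(1)\}\,x\,(1-y)_+^2 .$$
Also $\sum_k\lambda_k^2\ge(V+yG)^2/V\ge V+2yG$. The Cramér–Rao inequality for each coordinate of $h_i$, followed by Jensen's inequality, yields
$$r\ge E_\pi\|m-u\|^2+\frac{\sigma^2}{p+1}\sum_k\lambda_k^2\ge\{1-o(1)\}\Big\{x(1-y)_+^2+\frac{\sigma^2}p(V+2yG)\Big\}.$$
If $-o(1)\le y<0$, the right side is $\{1-o(1)\}F(D)$. If $y\ge0$, use the inequality $(1-y)_+^2+2y\ge1$, together with $\sigma^2G/p\ge\{1-o(1)\}x$, which follows from $D\ge D_*$. In both cases, $r\ge\{1-o(1)\}F(D)$.

### E.2 Upper bound

Let $\Phi$ be diagonal in the basis $(\psi_k)$, with weights $\phi_k=1$ for $k\le\sqrt D$ and $\phi_k=\ell_k$ otherwise. This is Pinsker's filter with the lowest frequencies left untouched. Set
$$\widehat Z_i=\sum_{k\le D}\phi_k\Big\{\frac1{p-1}\sum_{h=0}^{p-2}Y_i(t_h)\psi_k(t_h)\Big\}\psi_k,\qquad\Delta=\frac{\sigma^2}{p-1}\Phi^2 .$$

For $z\in\Theta$, we have $\|z-\Phi z\|^2\le x$. The discrete Fourier coefficients of index at most $D$ differ from the true ones by $O(p^{-\alpha})$ in Euclidean norm. This follows from the Cauchy–Schwarz inequality within each class of aliased frequencies, since $\alpha>1/2$. As $\sum_k\phi_k^2\sim c_\alpha D$, we obtain $R_2\le\{1+o(1)\}F(D)$. The fourth moment of the error is $O\{F(D)^2\}$, so $R$ satisfies the same bound. Moreover,
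$$E\|\widehat\Gamma-\Phi\Gamma_P\Phi\|_{\rm HS}^2\le C(n^{-1}+p^{-2\alpha})=o(x).$$

Let $(\mu,\eta)$ be the first eigenpair of $\Gamma_P$. Since $\mu\,\eta\otimes\eta\le\Gamma_P$, we have $\sum_kk^{2\alpha}\langle\eta,\psi_k\rangle^2\le L/\gamma$, and hence $\|\eta-\Phi\eta\|^2\le x/\gamma$.

Next, $1-\phi_k^2\le2(k/D)^\alpha\mathbf 1_{\{k>\sqrt D\}}$. For $z\in\Theta$, and for $z=\eta$, this gives
$$|\langle z,(\mathrm{Id}-\Phi^2)\eta\rangle|\le CD^{-3\alpha/2}=o(\sqrt x).$$
Consequently $\|\Phi\eta\|=1-o(\sqrt x)$, and
$$(\Phi\Gamma_P\Phi-\mu)\Phi\eta=\Phi\Gamma_P(\Phi^2-\mathrm{Id})\eta=o(\sqrt x).$$
Since $\|\Phi\Gamma_P\Phi-\Gamma_P\|_{\rm op}\to0$, inequalities (2) and (3) give $E\operatorname{dist}^2(\widehat\eta_1,\Phi\eta)=o(x)$. Hence $\mathcal E_\eta\le\{1+o(1)\}x/\gamma$, uniformly over $\mathcal S$. ∎
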